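# The mixing threshold of Langevin sampling with the zero-one loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for Langevin algorithms on rough empirical losses usually require the empirical potential to stay within $O(1)$ of its expectation. We show that for Gaussian data in dimension $d$, isoperimetry survives fluctuations as large as $d/\mathrm{polylog}$. This holds for any loss of bounded variation and any distribution of binary labels, provided the expected potential is smooth and has a single well. The Lipschitz constant of the loss enters only through its logarithm.

As an application we locate, up to logarithmic factors, the temperature at which the Gibbs posterior of the zero-one loss stops mixing. Take $r$ examples, and label noise that varies smoothly and has margin slope $\mathfrak q$. The threshold penalty per error is $\lambda_*=(\mathfrak q d/r)^{1/3}$. Below it, a concentrated posterior can be sampled in polynomial time from a uniformly random start, using the Metropolis-adjusted Langevin algorithm (MALA). Above it, the posterior has exponentially narrow bottlenecks. Sampling at angular accuracy $\epsilon$ therefore mixes once $r=\tilde\Theta(d/(\mathfrak q^2\epsilon^3))$, and not before.

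## 1 Introduction

The most direct way to fit a linear classifier is to count its errors. Given examples $(\mathcal X_i,\mathcal Y_i)\in\mathbb R^d\times\{\pm1\}$, $i\le r$, and a penalty $\lambda>0$, define on the unit sphere $\mathbb S\subset\mathbb R^d$
$$U_{01}(x)=\lambda\sum_{i=1}^r\mathbf 1[\mathcal Y_i\,\mathcal X_i\cdot x\le0].$$

**Problem 1.** Sample from the Gibbs posterior $\pi_{01}\propto e^{-U_{01}}$ to within a given total variation error.

Raising $\lambda$ concentrates the posterior on better classifiers, but it also deepens the spurious local minima of $U_{01}$. Zhang, Liang and Charikar [ZLC17], and then Mangoubi and Vishnoi [MV19], proved that Langevin algorithms escape these minima when $r$ is so large that $U_{01}$ is uniformly within $O(1)$ of its expectation. This leaves open how much data the algorithms really need, or equivalently how low the temperature can go.

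**Our contributions.** Suppose the population Gibbs measure lives on a cap of radius $\epsilon$. Between two points of that cap, the increment of the empirical potential has variance about $\lambda^2r\epsilon$. Theorem 5.1 shows that the empirical Gibbs measure has Poincaré constant $O(\epsilon^2/d)$, like the population measure, whenever
$$\lambda^2r\epsilon\le d/\mathrm{polylog}.$$
The condition is quadratic in $\lambda$ because the proof uses cancellation between data points at every length scale. Theorem 5.2 applies this to Problem 1. It also shows that the condition is sharp up to the logarithmic factor, simultaneously in $d$, $\epsilon$ and the noise level.

## 2 Previous results

**Langevin algorithms for the zero-one loss.** The papers [ZLC17, MV19] bound hitting times, with $r\gtrsim d^4/(\mathfrak q_0^2\epsilon^4)$ data vectors on the unit sphere. The zero-one loss does not see the lengths of the data vectors, and in our Gaussian normalization their noise parameter becomes $\mathfrak q\asymp\mathfrak q_0/\sqrt d$. Unlike them, we require the noise probability to be a smooth function of the data vector.

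| | Number of examples, up to logarithms | Conclusion |
|---|---|---|
| [ZLC17], [MV19] | at least $d^3/(\mathfrak q^2\epsilon^4)$ | polynomial hitting time |
| Theorem 5.2(a),(b) | at least $d/(\mathfrak q^2\epsilon^3)$ | polynomial mixing time |
| Theorem 5.2(c) | between $d/\mathfrak q^2$ and $d/(\mathfrak q^2\epsilon^3)$ | exponentially narrow bottleneck |

**Sampling from rough posteriors.** The statistical theory of Gibbs posteriors for classification is developed in [Cat07, JT08, SM23], and variational substitutes are studied in [ARC16]. The closest mixing results are those of Belloni and Chernozhukov [BC09] and Tang and Yang [TY24], who compare the log-density with a quadratic up to a bounded error. Like [ZLC17, MV19], they rest on stability under bounded perturbations [HS87, AK91]. The empirical fluctuation across a cap of radius $\epsilon$ has order $\lambda\sqrt{r\epsilon d}$, so that principle needs $\lambda^2r\epsilon\lesssim1/d$. Our condition is weaker by a factor of nearly $d^2$.

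**Disordered systems.** Fast mixing at high temperature and slow mixing at low temperature are known for mean-field spin glasses with smooth Gaussian Hamiltonians [GJ19, BJ18]. See [HMRW25, DLSS26] for recent weak Poincaré inequalities. Our Hamiltonian is not Gaussian and is rough over a polynomial range of scales.

We borrow several ideas.

- Deducing functional inequalities from the covariances of tilted measures comes from stochastic localization and renormalization [Eld13, CE22, BBD24].
- Recentering the disorder, with a second-order correction, comes from the Thouless–Anderson–Palmer approach [TAP77, Méz89, Sub24].
- Adding data points one at a time is standard for perceptron models [Tal11].
- Second-order concentration of characteristic functions is used in [BCG20]; see also [AW15].

## 3 Algorithms

Let $\mathrm{vMF}(h)$ be the distribution on $\mathbb S$ with density proportional to $e^{h\cdot x}$. Gradients and Hessians of functions on $\mathbb S$ are Riemannian.

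**Algorithm 1 (MALA on the sphere).** *Input:* a potential $U$, a step size $\eta$, and a number of steps.

1. Draw $X$ uniformly from $\mathbb S$.
2. At each step, do nothing with probability $1/2$.
3. Otherwise draw $\hat X$ from $p(X,\cdot)=\mathrm{vMF}(\eta^{-2}X-\frac12\nabla U(X))$. Move to $\hat X$ with probability $\min\{1,\ e^{U(X)-U(\hat X)}p(\hat X,X)/p(X,\hat X)\}$.

**Algorithm 2 (the exact zero-one loss).** *Input:* a differentiable potential $U\le U_{01}$.

1. Run Algorithm 1 on $U$ to obtain $X$.
2. Output $X$ with probability $e^{U(X)-U_{01}(X)}$. Otherwise start again.

## 4 Assumptions and notation

Throughout, $r\ge d\ge3$.

**Assumption 1 (data and loss).** The pairs $(\mathcal X_i,\mathcal Y_i)$ are i.i.d., with $\mathcal X_i\sim N(0,I_d)$ and $\mathcal Y_i\in\{\pm1\}$. The loss $\ell:\{\pm1\}\times\mathbb R\to[0,1]$ is $C^1$ in its second argument. For both labels, $\int|\partial_z\ell|\,dz\le1$ and $|\partial_z\ell|\le1/w$, where $0<w\le1$.

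Write $\ell_i(x)=\ell(\mathcal Y_i,\mathcal X_i\cdot x)$ and $F(x)=\mathbb E\ell_1(x)$. For a deterministic prior potential $U_0$, set
$$U=U_0+\lambda\sum_{i\le r}\ell_i,\qquad \bar U=U_0+\lambda rF,\qquad \pi\propto e^{-U}.$$

Call $V\in C^3(\mathbb S)$ *$(a,t)$-admissible* if its covariant derivatives of orders $1,2,3$ have operator norm at most $t/a$, and it has two critical points $\theta^\pm$ with
$$\pm\nabla^2V(\theta^\pm)\succeq at,\qquad |\nabla V(x)|\ge at\min_\pm|x-\theta^\pm|\quad\text{for all }x.$$

**Assumption 2 (population potential).** $\bar U$ is $(a,t)$-admissible.

For the application we use the margin condition of [ZLC17, MV19], with a smooth noise function.

**Assumption 3 (noise).** Let $\mathfrak m(v)=\mathbb E[\mathcal Y\mid\mathcal X=v]$. There are $\theta^\star\in\mathbb S$, $\mathfrak q\in(0,1]$ and $A\ge1$ such that $\mathfrak m\in C^3$ and
$$\mathfrak m(v)\,\mathrm{sign}(\theta^\star\cdot v)\ge\mathfrak q\min(1,|\theta^\star\cdot v|),\qquad\|\nabla^j\mathfrak m\|_{\rm op}\le A\mathfrak q\quad(j=1,2,3).$$

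This covers logistic and probit labels. It also allows the noise to depend on every coordinate of $v$.

**Notation.** We write $\mu[\phi]=\int\phi\,d\mu$ and $P_y=I-yy^\top$. The letter $G$ denotes an independent standard normal variable. The Poincaré constant $C_P(\mu)$ is the least $C$ with $\mathrm{Var}_\mu\phi\le C\mu[|\nabla\phi|^2]$ for all smooth $\phi$. Set
$$R=r/w,\qquad L=\log R.$$
Constants $c,C$ depend only on $a$, or only on $A$ in the application. The letter $K$ denotes a quantity of the form $CL^C$ and may change from line to line. A quantity is *negligible* if it is at most $Ce^{-cL^2}$. The constant $C_0$ in the theorems is chosen last, and it forces $d$ and $L$ to be large. Facts (A1)–(A5) are stated in Appendix A.

## 5 Main results

### 5.1 Main theorem

**Theorem 5.1.** *For every $a\in(0,1)$ there are $C_0,C,c>0$ with the following property. Suppose Assumptions 1 and 2 hold with $C_0d\le t\le r$, and put $\epsilon=\sqrt{d/t}$. Suppose*
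$$d\ge L^{C_0},\qquad r^{-1}\le\lambda\le L^{-C_0},\qquad\lambda^2r\epsilon\le d\,L^{-C_0}.$$
*Then with probability at least $1-e^{-cd}$ over the data,*
$$C_P(\pi)\le C\epsilon^2/d\qquad\text{and}\qquad\pi(|x-\theta^+|>C\epsilon)\le e^{-\sqrt d}.$$

### 5.2 Application to linear classifiers

Take $U_0=0$ and $w=r^{-2}$. Let $\ell(b,z)=\ell_w(bz)$, where $\ell_w$ is $C^1$, nonincreasing and $1/w$-Lipschitz, equal to $1$ on $(-\infty,-2w]$ and to $0$ on $[0,\infty)$. Then $U\le U_{01}$. Define
$$\lambda_*=(\mathfrak qd/r)^{1/3},\qquad\epsilon_*=\big(d/(\mathfrak q^2r)\big)^{1/3}.$$

**Theorem 5.2.** *For every $A$ there are $C_0,C,c>0$ with the following property. Suppose Assumption 3 holds, $d\ge L^{C_0}$ and $r\ge dL^{2C_0}/\mathfrak q^2$.*

*(a) Let $C_0d/(\mathfrak qr)\le\lambda\le\lambda_*L^{-C_0}$ and $\epsilon=\sqrt{d/(\mathfrak q\lambda r)}=\epsilon_*\sqrt{\lambda_*/\lambda}$. With probability at least $1-e^{-cd}$,*
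$$C_P(\pi)\le C\epsilon^2/d,\qquad\pi(|x-\theta^\star|>C\epsilon)\le e^{-\sqrt d}.$$

*(b) For the same $\lambda$, the following holds with probability at least $1-e^{-cd}-C/r$. For any $\delta\in(0,1)$, Algorithm 2 with $\eta=1/(r^3d)$ samples $\pi_{01}$ within total variation $\delta$, using $O(r^7d\log(2/\delta))$ steps in expectation.*

*(c) Let $\lambda\ge C_0\lambda_*$, and let $\nu$ be $\pi$ or $\pi_{01}$. With probability at least $1-e^{-cd}$ there is a cap $S$ with $0<\nu(S)\le1/2$ and*
$$\nu\big(\mathrm{dist}(x,\partial S)\le c\epsilon_*\big)\le e^{-cd\lambda/\lambda_*}\,\nu(S).$$
*In particular $C_P(\nu)\ge e^d$, and every $\nu$-reversible chain whose steps are shorter than $c\epsilon_*$ has conductance at most $e^{-d}$.*

The radius $\epsilon_*$ is the cube-root scale familiar from the exact minimizer of the zero-one loss [KP90]. Mixing thus persists, up to logarithms, until the posterior is as narrow as the statistical error of the loss itself.

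The Poincaré inequality in (a) concerns the loss smoothed at width $r^{-2}$, while (b) and (c) cover the exact loss. We have not optimized the running time in (b).

## 6 Technical overview

Write $\pi\propto e^{-\bar U}\omega_r$, where
$$\omega_k=\exp\Big(-\lambda\sum_{i\le k}(\ell_i-F)\Big).$$
We call a weight $\omega$ *regular* if every strong linear tilt of $e^{-\bar U}\omega$ has nearly the mean and covariance it would have without $\omega$. We show by induction on $k$ that $\omega_k$ is regular. The induction alternates between two implications.

**Regularity gives Poincaré inequalities** (Section 8). This step is deterministic. At coarse scales the smoothed measure has the same single well as $\bar U$. At fine scales, stochastic localization turns covariance bounds into variance bounds.

**Poincaré inequalities control the next data point** (Section 9). A fresh point whose hyperplane crosses a tilted measure can change the expectation of a bounded function by about $\lambda/\sqrt d$. This is too much for a union bound over all tilts. However, the leading part of the change is caused by an affine function of $x$, which we absorb into the tilt.

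The remaining change has order $\lambda/d$, with exponential tails. To prove this with only logarithmic dependence on the steepness of the loss, we expand the loss in Fourier modes. Each mode is handled by the Poincaré inequality at its own wavelength.

The remaining changes nearly form a martingale, and their sum is small for $e^{\tilde O(d)}$ tilts and test functions at once. A fixed-point argument shows that the shifted tilts cover all tilts, which closes the induction (Section 10).

For the lower bound, we show that among exponentially many nearly independent locations, one is the bottom of a deep well (Section 12).

## 7 Regular weights

Sections 7–10 assume the hypotheses of Theorem 5.1. We begin with a standard Lyapunov argument, as in [BBCG08].

**Lemma 7.1.** *Let $\nu\propto e^{-V}$ on $\mathbb S$, and let $D^\pm$ be caps smaller than a hemisphere. Suppose $\nabla^2V\preceq M$ everywhere, $\pm\nabla^2V\succeq m>0$ on $D^\pm$, and $|\nabla V|^2\ge4Md$ outside $D^+\cup D^-$. Then $C_P(\nu)\le8M/m^2$ and $\nu(D^+)\ge m/(4M)$.*

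*Proof.* Let $W=\frac14|\nabla V|^2-\frac12\Delta V$. Expanding $\nu[|\nabla\phi-\frac12\phi\nabla V|^2]\ge0$ and integrating by parts gives $\nu[W\phi^2]\le\nu[|\nabla\phi|^2]$. We have $W\ge md/4$ outside $D^+$ and $W\ge-Md/2$ on $D^+$. Hence
$$\tfrac14md\,\nu[\phi^2]\le\nu[|\nabla\phi|^2]+Md\,\nu[\phi^2\mathbf 1_{D^+}].$$
Taking $\phi=1$ gives the second claim. For the first, center $\phi$ on $D^+$ and apply (A2). ∎

**Admissibility is stable.** Let $V$ be $(a,t)$-admissible, and let $V'$ have derivatives of orders $1,2,3$ bounded by $c(a)t$. Then $V+V'$ is $(a/4,t)$-admissible, and its critical points lie within $C|\nabla V'(\theta^\pm)|/t$ of $\theta^\pm$. Indeed, on the caps of radius $a^2/4$ around $\theta^\pm$ the Hessian stays definite with modulus $at/2$. Outside these caps the gradient loses at most half its length.

The function $-h\cdot x$ is $(1/2,|h|)$-admissible. So there is $t_*=Ct$ such that
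$$V_h(x)=\bar U(x)-h\cdot x$$
is $(1/8,|h|)$-admissible whenever $|h|\ge t_*/8$.

Let $z_h$ be the minimizer of $V_h$. It lies within $Ct/|h|$ of $h/|h|$. The eigenvalues of $\nabla^2V_h(z_h)$ lie in $[|h|-Ct,|h|+Ct]$, and we take $t_*$ large enough that this interval is inside $[|h|/2,2|h|]$. Let $\Sigma_h$ be the inverse of this Hessian on $z_h^\perp$, extended by zero. For a positive weight $\omega$, put
$$\gamma_h\propto e^{-V_h},\qquad\mu_h\propto\omega\,e^{-V_h},\qquad\epsilon_h=\sqrt{d/|h|},\qquad\delta_h=L^{-1}+\sqrt{\epsilon_h}.$$

**Definition 7.2.** The weight $\omega$ is *regular* if $\log\omega$ is $R^2$-Lipschitz and, for all $|h|\ge t_*$,
$$|\mu_h[x]-z_h|\le\delta_h\epsilon_h,\qquad\|\mathrm{Cov}(\mu_h)-\Sigma_h\|_{\rm op}\le\delta_h/|h|.\tag{1}$$

**Lemma 7.3.** *Let $|h|\ge t_*/8$.*

*(a) $C_P(\gamma_h)\le C/|h|$.*

*(b) $\gamma_h[\exp(c|x-z_h|^2/\epsilon_h^2)]\le C$ and $\gamma_h(|x-z_h|>C\epsilon_h)\le e^{-d}$.*

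*(c) $\gamma_h$ satisfies (1) with $C\epsilon_h$ in place of $\delta_h$. In particular $\omega=1$ is regular.*

*(d) If $|h|\ge R^{10}$ and $\log\omega$ is $R^2$-Lipschitz, then $C_P(\mu_h)\le C/|h|$ and (1) holds.*

*Parts (a) and (b) also hold for $\mathrm{vMF}(h)$, with $z_h=h/|h|$.*

*Proof.* (a) Apply Lemma 7.1 with caps of radius $C\epsilon_h$.

(b) Write $z=z_h$. We have $V_h(x)-V_h(z)\asymp|h||x-z|^2$. The function $b\mapsto b^{(d-1)/2}\int_{\mathbb S}e^{-b|x-z|^2}dx$ is nondecreasing, so $\gamma_h[e^{c|h||x-z|^2}]\le C^d$. Now use the inequalities of Jensen and Markov.

(c) For a unit vector $e\perp z$, the vector field $X=(z\cdot x)e-(e\cdot x)z$ generates a rotation. Hence $\gamma_h[X\phi]=\gamma_h[\phi\,XV_h]$. Let $H=\nabla^2V_h(z)$, extended by zero. By Taylor's theorem,
$$XV_h=e^\top Hx+E(x),\qquad|E|\le C|h||x-z|^2,\qquad|\nabla E|\le C|h||x-z|.$$
Taking $\phi=1$ gives $|P_z\gamma_h[x]|\le C\epsilon_h^2$. Also $1-z\cdot\gamma_h[x]\le C\epsilon_h^2$ by (b).

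By (a) and (b), $\mathrm{Var}\,E\le C|h|\epsilon_h^2$ and $\mathrm{Var}(z\cdot x)\le C\epsilon_h^2/|h|$. Taking $\phi=e'\cdot(x-\gamma_h[x])$, for a unit vector $e'\perp z$, gives $e^\top H\,\mathrm{Cov}(\gamma_h)e'=e\cdot e'+O(\epsilon_h)$. These estimates prove (c).

(d) Shift $\phi$ by a constant so that $\gamma_h[\phi\sqrt\omega]=0$. Part (a) applied to $\phi\sqrt\omega$ gives
$$\mu_h[\phi^2]\le\frac C{|h|}\big(\mu_h[|\nabla\phi|^2]+R^4\mu_h[\phi^2]\big),$$
and the last term can be absorbed. By (b), $\|d\mu_h/d\gamma_h-1\|_{L^2(\gamma_h)}\le CR^2\epsilon_h\le CR^{-2}$. Centered unit linear functions have $L^4(\gamma_h)$ norm $O(|h|^{-1/2})$ by (A1). So (1) follows from (c) and Cauchy–Schwarz. ∎

## 8 Bounding the Poincaré constant of a regular weight

**Lemma 8.1.** *Let $\omega$ be regular. Suppose either $h=0$ and $t_h=t$, or $|h|\ge t_*/8$ and $t_h=|h|$. Then $C_P(\mu_h)\le C/t_h$. Moreover $\mu_0(|x-\theta^+|\le C\epsilon)\ge c$.*

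*Proof.* By Lemma 7.3(d) we may assume $|h|<R^{10}$. In both cases $V_h$ is $(c,t_h)$-admissible. Let $t_0=Bt_h$ for a large constant $B$. Draw $x\sim\mu_h$ and then $y\sim\mathrm{vMF}(t_0x)$. Given $y$, the law of $x$ is $\mu_g$, where $g=h+t_0y$ and $|g|\ge t_*$.

*Coarse scales.* The law of $y$ has potential $V(y)=-\log\mu_h[e^{t_0y\cdot x}]$. Differentiating,
$$\nabla V=-t_0P_y\mu_g[x],\qquad\nabla^2V=t_0(y\cdot\mu_g[x])I-t_0^2\,\mathrm{Cov}(\mu_g)\quad\text{on }y^\perp.$$
In particular $\nabla^2V\preceq t_0$.

The point $z=z_g$ satisfies $\nabla V_h(z)=t_0P_zy$. Hence $t_0|P_yz|=|\nabla V_h(z)|$ and $|y-z|\le C|\nabla V_h(z)|/t_0$. For large $B$ it follows that $|\nabla V_h(z)|$ and $|\nabla V_h(y)|$ agree within a factor of two. By (1),
$$|\nabla V(y)|\ge\tfrac12|\nabla V_h(y)|-C\sqrt{t_0d}.$$
So $|\nabla V|^2\ge4t_0d$ outside caps $D^\pm$ of radius $C\sqrt{d/t_h}$ around the critical points of $V_h$.

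For $y\in D^\pm$ we have $|y-z|\le C\sqrt{d/t_h}$. The Hessian $\nabla^2V_g(z)=\nabla^2V_h(z)+t_0(y\cdot z)I$ is then at least $t_0+ct_h$ on $D^+$, and at most $t_0-ct_h$ on $D^-$. By (1),
$$\pm\nabla^2V\succeq\pm\Big(t_0-\frac{t_0^2}{t_0\pm ct_h}\Big)-C(L^{-1}+\sqrt\epsilon)\,t_0\succeq c't_h\quad\text{on }D^\pm.$$
Lemma 7.1 shows that the law of $y$ has Poincaré constant at most $C/t_h$ and gives mass at least $c$ to $D^+$. With Lemma 7.3(b), this proves the last claim of the lemma.

We also have $|\nabla_y\mu_g[\phi]|^2\le t_0^2|\mathrm{Cov}_{\mu_g}(x,\phi)|^2\le Ct_0\mathrm{Var}_{\mu_g}\phi$. The law of total variance therefore gives
$$\mathrm{Var}_{\mu_h}\phi\le C\,\mathbb E\,\mathrm{Var}_{\mu_g}\phi.\tag{2}$$

*Fine scales.* Assume $\mu_h[\phi]=0$. For $T\ge t_0$ let $g_T=g+(T-t_0)x+W_{T-t_0}$, where $W$ is an independent Brownian motion in $\mathbb R^d$. Since $|x|=1$, the law of $x$ given the path up to time $T$ is $\mu_{g_T}$. By the filtering identity of stochastic localization [Eld13, CE22], $v(T)=\mathbb E\,\mathrm{Var}_{\mu_{g_T}}\phi$ satisfies
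$$v'(T)=-\mathbb E\,|\mathrm{Cov}_{\mu_{g_T}}(x,\phi)|^2.$$

Conditionally on *any* $x$, the event $\{|g_T|\ge T-t_h-C\sqrt{dT}\}$ has probability at least $1-2e^{-d}$. This follows by bounding $x\cdot g_T$ from below, using Lemma 7.3(b). On this event, (1) gives
$$\|\mathrm{Cov}(\mu_{g_T})\|_{\rm op}\le k(T):=\frac1T\Big(1+\frac1L+C\Big(\frac dT\Big)^{1/4}+\frac{Ct_h}T\Big).$$
On its complement $\mathcal B$ we use $\mathbb E[\mathbf 1_{\mathcal B}\,\mu_{g_T}[\phi^2]]=\mathbb E[\mathbf 1_{\mathcal B}\,\phi(x)^2]\le2e^{-d}\mu_h[\phi^2]$. Thus $v'\ge-kv-2e^{-d}\mu_h[\phi^2]$.

Let $T_1=R^{11}$. Then $\exp\int_{t_0}^{T_1}k\le CT_1/t_0$. By Lemma 7.3(d), $v(T_1)\le CT_1^{-1}\mu_h[|\nabla\phi|^2]+2e^{-d}\mu_h[\phi^2]$. Grönwall's inequality gives
$$v(t_0)\le\frac C{t_0}\mu_h[|\nabla\phi|^2]+CR^{22}e^{-d}\mu_h[\phi^2].$$
Substitute this into (2) and absorb the last term. ∎

## 9 Bounding the effect of one data point

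### 9.1 Local coordinates

Fix $h$ with $t_*/2\le|h|\le2R^{10}$. Let $y$ be the unit vector along $\gamma_h[x]$, and put
$$s^2=\gamma_h[|P_yx|^2],\qquad\varsigma=\sqrt{1-s^2}.$$
By Lemma 7.3, $s\asymp\epsilon_h$ and $|y-z_h|\le Cs^2$. In particular $R^{-6}\le s\le C\epsilon$.

Define affine functions $u(x)\in y^\perp$ and $\varrho(x)\in\mathbb R$ by $x=(\varsigma-s^2\varrho)\,y+s\,u$. On $\mathbb S$,
$$|u|^2=1+2\varsigma\varrho-s^2\varrho^2,\qquad\frac{|x-y|^2}{s^2}=\frac2{1+\varsigma}+2\varrho.\tag{3}$$

If $C_P(\mu)\le C/|h|$, then the law of $u$ under $\mu$ has Poincaré constant at most $C/d$. We have $\gamma_h[u]=0$ and $\gamma_h[|u|^2]=1$. By (3) and Lemma 7.3, there is therefore a constant $C_1$ such that each of the events
$$\{|\varrho|\le C_1/\sqrt d\},\qquad\{|e\cdot u|\le C_1/\sqrt d\}\quad(|e|=1)\tag{4}$$
has $\gamma_h$-probability at least $3/4$.

Call $\mu=\mu_{h'}$ *anchored at $h$* if
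$$|h'-h|\le|h|/4,\qquad|\mu[u]|\le1/\sqrt d,\qquad\mu(|\varrho|\le C_1/\sqrt d)\ge1/2.$$
In the rest of this section, $\omega$ is a fixed regular weight and $\mu$ is anchored at $h$. By Lemma 8.1, $C_P(\mu)\le C/|h|$. Let
$$\mathcal G=\{|\varrho|\le L^2/\sqrt d\},\qquad\mu^\circ=\mu(\cdot\mid\mathcal G).$$

**Lemma 9.1.** *(a) $\mu[\varrho^2]\le C/d$, and $\mu(\mathcal G^c)$ is negligible. This uses only $C_P(\mu)\le C/|h|$ and the last anchoring condition.*

*(b) If $|v|,|b|\le c\sqrt d$, then $\mu[e^{v\cdot u+b\varrho}]\le C$.*

*Proof.* For (a), apply (A1) to $|x-y|/s$ and use (3).

For (b), Cauchy–Schwarz lets us treat the two factors separately, and (A1) handles $e^{v\cdot u}$. Let $M(b)$ be the mean of $\varrho$ under the measure proportional to $e^{b\varrho}\mu$. For $|b|\le\sqrt d$ this measure is $\mu_{h''}$ with $|h''|\ge|h|/2$. Since $|\nabla\varrho|=|u|/s$, Lemma 8.1 and (3) give
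$$0\le M'(b)=\mathrm{Var}_{\mu_{h''}}\varrho\le\frac Cd\big(1+2|M(b)|\big).$$
As $|M(0)|\le C/\sqrt d$, we get $|M|\le C/\sqrt d$ on this range. Integrating in $b$ proves the claim. ∎

### 9.2 Fourier modes

Let $Z$ be a standard Gaussian vector in $y^\perp$. In Sections 9.2 and 9.3, expectations and norms $\|\cdot\|_p$ refer to $Z$, and $p\ge2$. Write $\Pi W=\mathbb EW+Z\cdot\mathbb E\nabla W$ for the orthogonal projection of $W(Z)$ onto affine functions.

**Lemma 9.2.** *Let $\phi$ be complex-valued with $|\phi|\le1$, and let $W(Z)=\mu[\phi\,e^{i\tau Z\cdot u}]$. Then*
$$\|W-\Pi W\|_p\le\begin{cases}K\big(p/d+|\mathbb EW|\sqrt{p/d}\big),&|\tau|\le L^2,\\ Kp/d,&|\tau|>L^2.\end{cases}$$

*Proof.* First let $\nu$ be any probability measure and $\tilde u$ a bounded $y^\perp$-valued function. Suppose the law of $\tilde u$ has Poincaré constant at most $K/d$ and $|\nu[\tilde u]|^2\le K/d$. Put $\tilde W=\nu[\phi\,e^{iZ\cdot\tilde u}]$ and $S=\nu[\tilde u\tilde u^\top]$, so that $S\preceq K/d$. Then
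$$|\nabla\tilde W|\le K/\sqrt d,\qquad\|\nabla^2\tilde W\|_{\rm op}\le K/d.$$
The Poincaré inequality gives $\mathrm{Var}_\nu(\tilde u^\top M\tilde u)\le K\|M\|_F^2/d^2$ for every matrix $M$. By duality, $\|\nabla^2\tilde W+\tilde WS\|_F\le K/d$. Hence
$$\|\nabla^2\tilde W\|_F\le K/d+K|\tilde W|/\sqrt d.$$
The first inequality of (A3) gives $\|\tilde W\|_p\le|\mathbb E\tilde W|+K\sqrt{p/d}$. The second then gives
$$\|\tilde W-\Pi\tilde W\|_p\le K\big(p/d+|\mathbb E\tilde W|\sqrt{p/d}\big).\tag{5}$$
For $|\tau|\le L^2$, take $\nu=\mu$ and $\tilde u=\tau u$.

For $|\tau|>L^2$, put $T=|h|\tau^2/L^2$. Let $g=h'+Tx+\sqrt T\,Z'$, where $x\sim\mu$ and $Z'\sim N(0,I_d)$ are independent. Given $g$, the law of $x$ is $\mu_g$. So $\mu$ is the average of the measures $\mu_g$. Except with negligible probability, $T/2\le|g|\le2T$.

For such $g$ take $\nu=\mu_g$ and $\tilde u=\tau(u-\mu_g[u])$. By Lemma 8.1, the law of $\tilde u$ has Poincaré constant at most $CL^2/d$. By (1), $\nu[|\tilde u|^2]\ge cL^2$. So (A1) gives $|\tilde u|\ge cL$ outside a set of negligible measure. Consequently
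$$\mathbb E\tilde W=\nu[\phi\,e^{-|\tilde u|^2/2}]\qquad\text{and}\qquad\mathbb E\nabla\tilde W=i\,\nu[\phi\,\tilde u\,e^{-|\tilde u|^2/2}]$$
are negligible, and (5) yields $\|\tilde W\|_p\le Kp/d$.

Recentering $u$ changes only a phase, so $|W|$ is at most the average of $|\tilde W|$ over $g$. Minkowski's inequality gives $\|W\|_p\le Kp/d$. Finally, $\|\Pi W\|_p\le C\sqrt p\,\|W\|_2$. ∎

### 9.3 General profiles

Write a fresh data vector as $\mathcal X=\zeta y+Z$, and let $\Omega=\{|\mathcal X|\le2\sqrt d\}$. Then
$$\mathcal X\cdot x=\varsigma\zeta+s\,\xi(x),\qquad\xi(x)=\frac{\mathcal X\cdot(x-\varsigma y)}s=Z\cdot u-\zeta s\varrho.$$

Let $\mathcal I=[-2L^3,2L^3]$. Say that $q\in C^1(\mathbb R)$ has *size* $\kappa$ if
$$\sup_{\mathcal I}|q|\le\kappa,\qquad\int_{\mathcal I}|q'|\le\kappa,\qquad\sup_{\mathcal I}|q'|\le R\kappa,\qquad|q(z)|\le\kappa e^{|z|/L}\ \text{ for }z\notin\mathcal I.$$
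Put $q_0=\mathbb Eq(G)$, $q_1=\mathbb E[Gq(G)]$ and $q_2=\mathbb E[(G^2-1)q(G)]$. Define an affine function of $x$ by
$$\mathsf Lq=q_0+q_1\xi+\varsigma q_2\varrho.$$

**Lemma 9.3.** *Fix $|\zeta|\le2\sqrt d$. If $q$ has size $\kappa$ and $|\phi|\le1$, then*
$$\big\|\mathbf 1_\Omega\,\mu^\circ[\phi\,(q(\xi)-\mathsf Lq)]\big\|_p\le K\kappa\Big(\frac{p+\zeta^2}d+|\mu^\circ[\phi]|\sqrt{\frac pd}\Big).$$

*Proof.* Subtracting an affine function from $q$, we may assume $q_0=q_1=0$. This multiplies the size by $K$.

On $\mathcal G$ we have $|\zeta s\varrho|\le L^2$. On $\Omega$, (A1) gives $\mu(|Z\cdot u|>z)\le Ce^{-cz}$. So, at the cost of $\kappa$ times a negligible quantity, we may replace $q$ by its product $\tilde q$ with a smooth cutoff that is supported in $\mathcal I$ and equals $1$ on $\mathcal I/2$. The coefficients $q_j$ change by a similar amount. It remains to bound
$$Y(Z)=\mu^\circ[\phi\,(\tilde q(\xi)-\varsigma q_2\varrho)].$$

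*The affine part.* For $x\in\mathcal G$, the variable $\xi(x)$ is normal. Its mean is $O(K|\zeta|/\sqrt d)$ and its variance is $1+2\varsigma\varrho+O(K/d)$. Expanding the normal density in its mean and variance gives
$$\mathbb E\tilde q(\xi)=\varsigma q_2\varrho+O\Big(K\kappa\frac{1+\zeta^2}d\Big),\qquad\mathbb E\tilde q'(\xi)=O\Big(K\kappa\frac{1+|\zeta|}{\sqrt d}\Big).$$
We have $\mathbb E\nabla Y=\mu^\circ[\phi\,u\,\mathbb E\tilde q'(\xi)]$ and $\mu^\circ[uu^\top]\preceq C/d$. Therefore $\|\Pi Y\|_p\le K\kappa(p+\zeta^2)/d$.

*The remainder.* Write $\tilde q(z)=\int\hat q(\tau)e^{i\tau z}d\tau$. The bound on the variation gives $|\hat q(\tau)|\le K\kappa/(1+|\tau|)$. Plancherel's identity gives $\int_{|\tau|>R^2}|\hat q|\le CR^{-1}\|\tilde q'\|_{L^2(\mathbb R)}\le K\kappa$. Thus $\int|\hat q|\le K\kappa$.

Apply Lemma 9.2 to each mode, with test function $\phi\,\mathbf 1_{\mathcal G}\,e^{-i\tau\zeta s\varrho}$. For $|\tau|\le L^2$,
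$$\mu^\circ\big[\phi\,e^{-i\tau\zeta s\varrho-\tau^2|u|^2/2}\big]=e^{-\tau^2/2}\mu^\circ[\phi]+O\big(K(1+|\zeta|)/\sqrt d\big),$$
which bounds the term $|\mathbb EW|$ in that lemma. Integrating against $|\hat q|$ bounds $\|Y-\Pi Y\|_p$ as required. ∎

### 9.4 The recentered update

Now let $\mathbb E$ refer to a fresh pair $(\mathcal X,\mathcal Y)$. The local variation of the loss is bounded by
$$\kappa=\kappa(\zeta)=\lambda s+\lambda\sum_{b=\pm1}\int_{\varsigma\zeta+s\mathcal I}|\partial_z\ell(b,z)|\,dz.$$
We have $R^{-7}\le\kappa\le3\lambda$. By Fubini's theorem,
$$\mathbb E[\kappa\,|\zeta|^p]\le K\lambda s\,(C(p+1))^{p/2}\qquad(p\ge0).\tag{6}$$

Let $f(z)=-\lambda\ell(\mathcal Y,\varsigma\zeta+sz)$. Choose $b_0,b_1$, depending on $(\mathcal Y,\zeta)$, so that
$$g(z)=e^{f(z)-b_0-b_1z}\qquad\text{has}\qquad g_0=1,\quad g_1=0.$$
Thus $b_1$ minimizes $b\mapsto\log\mathbb E_Ge^{f(G)-bG}$, a function whose second derivative is at least $e^{-\lambda}$. A change of variable shows that
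$$b_1=\frac{\mathbb E_G[G\,e^{f(G-b_1)}]}{\mathbb E_G[e^{f(G-b_1)}]}.$$
Now $|f-f(0)|\le\lambda$ everywhere and $|f-f(0)|\le\kappa$ on $\mathcal I$. This gives first $|b_1|\le1$, and then $|b_1|+|b_0-f(0)|\le C\kappa$. It follows that $g-1$ has size $K\kappa$, and that $j=g-1-\log g$ has size $K\kappa^2$.

Put $b_2=\varsigma g_2=O(K\kappa)$, and define
$$\mathcal R=g(\xi)-1-b_2\varrho,\qquad\mathcal J=j(\xi)-\mathsf Lj,\qquad\chi=\mathbb E[\mathcal R-\mathcal J],\qquad\Psi=g(\xi)\,e^{-b_2\varrho-\chi}.$$
Since $\mathcal R-\mathcal J=\log g(\xi)-b_2\varrho+\mathsf Lj$, we have
$$\log\Psi(x)=-\lambda\big(\ell(\mathcal Y,\mathcal X\cdot x)-F(x)\big)+\mathsf h\cdot x+\text{const},\tag{7}$$
where
$$\mathsf h=-\frac1s\big(b_1\mathcal X-\mathbb E[b_1\mathcal X]+\mathbb E[j_1\mathcal X]\big)+\frac y{s^2}\big(b_2-\mathbb Eb_2+\varsigma\,\mathbb Ej_2\big).$$
So multiplying by $\Psi$ adds one data point to the weight and shifts the tilt by $\mathsf h$. The function $\Psi$ depends on $h$ and the new data point, but not on $\mu$.

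**Lemma 9.4.** *Let $|\phi|\le1$. On $\Omega$, the difference $\mu[\phi\Psi]/\mu[\Psi]-\mu[\phi]$ is within a negligible amount of a random variable $\Delta$ with*
$$|\mathbb E\Delta|\le K\lambda^2s/d,\qquad\mathbb E|\Delta|^p\le s\,(K\lambda p/d)^p\quad(p\ge2).$$

*Proof.* On $\Omega$ we have $\log\Psi=O(K\lambda)+v\cdot u+b\varrho$, with $|v|,|b|\le K\lambda\sqrt d$. Lemma 9.1 gives $\mu[\Psi^2]\le C$, so replacing $\mu$ by $\mu^\circ$ causes a negligible error. After centering and rescaling, assume $\mu^\circ[\phi]=0$. Set
$$N=\mu^\circ[\phi\Psi],\qquad D=\mu^\circ[\Psi],\qquad\Delta=\mathbf 1_\Omega\,N/D.$$

Lemma 9.3 applies to $\mathcal R=(g-1)(\xi)-\mathsf L(g-1)$ and to $\mathcal J$, for each fixed $\zeta$ and each fixed label. Summing over the two labels shows that its bounds also hold for the actual label, however that label depends on $Z$. Below, $\|\cdot\|_p$ is conditional on $\zeta$.

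*The function $\chi$.* For $x\in\mathcal G$, the variable $\xi(x)$ is centered normal with variance at most $2$. So (6) gives $|\chi|\le K\lambda s$ on $\mathcal G$, and inserting $\mathbf 1_\Omega$ in the definition of $\chi$ has a negligible effect there. Apply Lemma 9.3 to $\mathcal R$ and $\mathcal J$, using the centered sign of $\chi-\mu^\circ[\chi]$ as test function. With (6), this gives
$$\mu^\circ\big[|\chi-\mu^\circ[\chi]|\big]\le K\lambda s/d.\tag{8}$$
In particular $\tilde\phi=\phi\,e^{-\chi}$ satisfies $|\mu^\circ[\tilde\phi]|\le K\lambda s/d\le K\kappa/d$.

*Moments.* On $\mathcal G$,
$$\Psi=e^{-\chi}\Big(1+\mathcal R+(e^{-b_2\varrho}-1)\mathcal R+O(K\kappa^2/d)\Big),\qquad|e^{-b_2\varrho}-1|\le K\kappa/\sqrt d.\tag{9}$$
Apply Lemma 9.3 to the third term, with the factor $e^{-b_2\varrho}-1$ included in the test function. We obtain
$$N=\mu^\circ[\tilde\phi]+\mu^\circ[\tilde\phi\mathcal R]+N',\qquad\|\mathbf 1_\Omega N'\|_p\le K\kappa^2(p+\zeta^2)/d.\tag{10}$$
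A second application gives $\|\mathbf 1_\Omega N\|_p\le K\kappa(p+\zeta^2)/d$.

On $\Omega$ we have $\mu^\circ[|\mathcal R|]\le K\kappa$, by the tail bound for $Z\cdot u$. Hence $1/2\le D\le2$. The moment bound for $\Delta$ now follows from (6) and $\kappa\le3\lambda$.

*The mean.* By (10), (6) and the identity $\mathbb E\mathcal R=\chi+\mathbb E\mathcal J$,
$$\mathbb E[\mathbf 1_\Omega N]=\mu^\circ[\phi\,e^{-\chi}(1+\chi)]+\mathbb E\big[\mathbf 1_\Omega\,\mu^\circ[\tilde\phi\mathcal J]\big]+O(K\lambda^2s/d).$$
The function $z\mapsto e^{-z}(1+z)$ has derivative $O(K\lambda s)$ on the range of $\chi$. So the first term is $O(K\lambda^2s^2/d)$, by (8). The second is $O(K\lambda^2s/d)$, by Lemma 9.3 and (6).

Finally, let $D_0=\mu^\circ[e^{-\chi}]$, a deterministic number close to $1$. By (9) and Lemma 9.3, $\|\mathbf 1_\Omega(D-D_0)\|_2\le K\kappa(1+\zeta^2)/\sqrt d$. Replacing $D$ by $D_0$ therefore changes $\mathbb E\Delta$ by $O(K\lambda^2s\,d^{-3/2})$. ∎

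## 10 Proof of the main theorem

*Proof of Theorem 5.1.* Let $\vartheta=\lambda+\sqrt{\lambda^2r\epsilon/d}$, so that $\vartheta\le2L^{-C_0/2}$. Write $\mu_{k,h}\propto\omega_ke^{-V_h}$.

For $h$ in the annulus $t_*/2\le|h|\le2R^{10}$, construct $\Psi_i$ and $\mathsf h_i$ from the $i$-th data point as in Section 9.4. Put
$$H_k(h)=h+\sum_{i\le k}\mathsf h_i,\qquad\nu_{k,h}=\mu_{k,H_k(h)}.$$
By (7), $\nu_{k,h}\propto\gamma_h\prod_{i\le k}\Psi_i$. We describe three events, each of probability at least $1-e^{-cd}$.

**Event 1: bounded data.** We require $|\mathcal X_i|\le2\sqrt d$ for all $i$. Then every $\log\omega_k$ is $R^2$-Lipschitz.

Also, every $H_k$ is $R^C$-Lipschitz on the annulus. Indeed, $y$ and $s$ are $R^C$-Lipschitz functions of $h$, the loss is $1/w$-Lipschitz, and $b_1$ minimizes a strongly convex function. Fix a net $\mathcal N$ of the annulus, of size $e^{CdL}$, such that rounding to $\mathcal N$ changes $h$ and each $H_k(h)$ by at most $R^{-100}$ on this event.

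**Event 2: small shifts.** By (6), for every unit vector $e$ and every $p\ge2$,
$$\mathbb E|b_1\mathcal X\cdot e|^p+\mathbb E|b_2|^p\le s(K\lambda p)^p,\qquad|\mathbb E[j_1\mathcal X]|+|\mathbb Ej_2|\le K\lambda^2s.$$
Apply (A4) with $D=dL^2$. Take a union bound over $\mathcal N$ and over a $1/2$-net of directions $e$. Since $|h|\asymp d/s^2$, we get, for all $k$ and all $h\in\mathcal N$,
$$|H_k(h)-h|\le K\vartheta|h|,\qquad|P_y(H_k(h)-h)|\le K\vartheta s|h|.\tag{11}$$
The first bound extends to the whole annulus by rounding.

**Event 3: small martingales.** For each $h\in\mathcal N$, let $e$ range over a $1/4$-net of the unit sphere of $y^\perp$. Use the following test functions:

- the indicators of the events (4);
- the function $\sqrt d\,(e\cdot u)/L^2$, clipped to $[-1,1]$;
- the square of that clipped function.

For each test function $\phi$, define $\Delta_{k+1}$ as follows. If $\omega_k$ is regular and $\nu_{k,h}$ is anchored at $h$, it is the variable of Lemma 9.4 for $\mu=\nu_{k,h}$ and the $(k+1)$-st data point. Otherwise it is zero. This condition depends only on the first $k$ data points.

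Lemma 9.4 and (A4), with $D=dL^2$, give simultaneously for all $h\in\mathcal N$, $\phi$ and $k$,
$$\Big|\sum_{i\le k}\Delta_i\Big|\le K\Big(\frac{\lambda^2rs}d+\lambda\sqrt{\frac{rs}d}+\lambda\Big)\le K\vartheta.\tag{12}$$

**The induction.** Work on the intersection of the three events. We claim that for every $k\le r$, the weight $\omega_k$ is regular and $\nu_{k,h}$ is anchored at $h$ for all $h\in\mathcal N$. For $k=0$ this follows from Lemma 7.3(c) and (4).

Suppose the claim holds for all indices below $k$. Fix $h\in\mathcal N$ and write $\nu=\nu_{k,h}$. By (12) and Lemma 9.4,
$$|\nu[\phi]-\gamma_h[\phi]|\le K\vartheta\qquad\text{for every test function }\phi.$$
Since $e^{-\lambda}\le\omega_k/\omega_{k-1}\le e^\lambda$, Lemma 8.1 for $\omega_{k-1}$ and (11) give $C_P(\nu)\le C/|h|$.

The indicator tests show that the tested events (4) have $\nu$-probability at least $1/2$. By (A1), the clipping therefore has a negligible effect under $\nu$, as it does under $\gamma_h$. The other tests and Lemma 9.1(a) now give
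$$|\nu[u]|\le\frac{K\vartheta}{\sqrt d},\qquad\big\|\nu[uu^\top]-\gamma_h[uu^\top]\big\|_{\rm op}\le\frac{K\vartheta}d,\qquad\nu[\varrho^2]+\gamma_h[\varrho^2]\le\frac Cd.$$
Thus $\nu$ is anchored at $h$. Returning to the variable $x$ and using Lemma 7.3(c),
$$|\nu[x]-z_h|\le(K\vartheta+C\epsilon_h)\epsilon_h,\qquad\|\mathrm{Cov}(\nu)-\Sigma_h\|_{\rm op}\le(K\vartheta+C\epsilon_h)/|h|.\tag{13}$$

Let $h'=H_k(h)$. By (11) and $|y-z_h|\le Cs^2$, we have $|\nabla V_{h'}(z_h)|\le K\vartheta s|h|$. Stability of admissibility gives $|z_{h'}-z_h|\le K\vartheta s$, and hence $\|\Sigma_{h'}-\Sigma_h\|_{\rm op}\le K\vartheta/|h|$. For large $C_0$, (13) therefore shows that $\mu_{k,h'}$ satisfies (1) with $\delta_{h'}/2$ in place of $\delta_{h'}$.

Now take any $h_0$ with $t_*\le|h_0|\le R^{10}$. By (11), the continuous map
$$h\longmapsto h_0-(H_k(h)-h)$$
sends the closed ball of radius $|h_0|/2$ around $h_0$ into itself. Brouwer's theorem gives $h$ with $H_k(h)=h_0$. Rounding $h$ to $\mathcal N$ moves $H_k(h)$ by at most $R^{-100}$, which changes the tilted density by a factor $1+O(R^{-100})$. So (1) holds at $h_0$. For $|h_0|>R^{10}$ it holds by Lemma 7.3(d). This completes the induction.

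Thus $\omega_r$ is regular. Since $\pi=\mu_{r,0}$, Lemma 8.1 gives $C_P(\pi)\le C/t$ and $\pi(|x-\theta^+|\le C\epsilon)\ge c$. The tail bound follows from (A1). ∎

## 11 Proof of Theorem 5.2(a) and (b)

**The population potential.** Let $F_{01}$ be the population zero-one risk. For a bounded loss of the margin $\mathcal Y\,\mathcal X\cdot x$, the even part of the loss contributes a constant to the risk on $\mathbb S$. If $\ell_o$ is the odd part and $O$ is a rotation, the risk at $Ox$ is a constant plus
$$\mathbb E[\mathfrak m(O\mathcal X)\,\ell_o(\mathcal X\cdot x)].$$
Differentiating along up to three plane rotations involves at most six coordinates of $\mathcal X$. So the first three derivatives of $F_{01}$ are $O(\mathfrak q)$. Those of $F-F_{01}$ are $O(\mathfrak qw)$, because the two losses differ only on an interval of length $2w$.

Let $\alpha\in(0,\pi)$ be the angle between $x$ and $\theta^\star$, and let $e=P_x\theta^\star/\sin\alpha$. On the hyperplane $\mathcal X\cdot x=0$ we have $\theta^\star\cdot\mathcal X=(e\cdot\mathcal X)\sin\alpha$. Assumption 3 gives
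$$-e\cdot\nabla F_{01}(x)=\frac1{\sqrt{2\pi}}\,\mathbb E[\mathfrak m(\mathcal X)\,(e\cdot\mathcal X)\mid\mathcal X\cdot x=0]\ge c\,\mathfrak q\sin\alpha.$$
It follows that $\pm\theta^\star$ are the only critical points of $F_{01}$, and that $\pm\nabla^2F_{01}(\pm\theta^\star)\succeq c\mathfrak q$. By stability, $\bar U=\lambda rF$ is $(c,t)$-admissible with $t=\mathfrak q\lambda r$, and $|\theta^+-\theta^\star|\le Cw$.

Since $\lambda^2r\epsilon/d=(\lambda/\lambda_*)^{3/2}$, Theorem 5.1 proves (a).

**The spectral gap of Algorithm 1.** On Event 1, $U$ is $\Gamma$-Lipschitz with $\Gamma=r^3\sqrt d$. Put $T=\eta^{-2}=\Gamma^2d$, and let $k_x$ be the density of $\mathrm{vMF}(Tx)$. Then $k_x(y)=k_y(x)$. By Lemma 7.3 and (A1), for every unit vector $e\perp x$,
$$\int\big(1+T(e\cdot y)^2\big)\,e^{2\Gamma|x-y|}\,k_x(y)\,dy\le C.\tag{14}$$
The proposal density is $k_x(y)e^{-\nabla U(x)\cdot(y-x)/2}$, divided by a normalizer that is at most $C$. So accepted moves have density
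$$J(x,y)\ge c\,k_x(y)\,e^{-2\Gamma|x-y|}.$$

For bounded $\phi$, set $\bar\phi(x)=\int\phi(y)k_x(y)\,dy$. Then $\nabla\bar\phi(x)=T\int(\phi(y)-\phi(x))\,P_xy\;k_x(y)\,dy$. By (14) and Cauchy–Schwarz,
$$|\bar\phi(x)-\phi(x)|^2+T^{-1}|\nabla\bar\phi(x)|^2\le C\int(\phi(y)-\phi(x))^2J(x,y)\,dy.$$
Integrate against $\pi$ and apply (a) to $\bar\phi$. This shows that Algorithm 1 has spectral gap at least $ct/T\ge c/(r^6d)$.

The uniform distribution has density at most $e^{\lambda r}\le e^r$ with respect to $\pi$. So $Cr^6d\,(r+\log(1/\delta))$ steps give total variation error at most $\delta/8$.

**The rejection step.** Let $\pi^{(i)}$ be the posterior without the $i$-th example. It is independent of $\mathcal X_i$, and $\pi\le e^\lambda\pi^{(i)}$. Hence
$$\mathbb E\,\pi(U\ne U_{01})\le e\sum_i\mathbb E\,\pi^{(i)}(|\mathcal X_i\cdot x|\le2w)\le Crw=C/r.$$
With probability at least $1-C/r$, a sample from $\pi$ therefore passes the test in Algorithm 2 with probability at least $1/2$. Conditionally on passing, it has law $\pi_{01}$. An error of $\delta/8$ before conditioning becomes at most $\delta$ afterwards. This proves (b). ∎

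## 12 Proof of Theorem 5.2(c)

Let $X(x)=U_{01}(x)/\lambda-rF_{01}(x)$ be the centered error count. The hypotheses give
$$r\epsilon_*/d=(\mathfrak q\epsilon_*)^{-2}\ge L^{C_0}.$$
Each event below has probability at least $1-e^{-cd}$.

Fix a small constant $\iota>0$, and put $B=\iota^{-2}$ and $\alpha=e^{-3B}\epsilon_*$. By a volume argument, the cap of radius $\epsilon_*$ around $\theta^\star$ contains $n=\lceil e^{Bd}\rceil$ points $x_1,\dots,x_n$ at pairwise distance at least $e^{-2B}\epsilon_*$. Define
$$\psi(z)=\tfrac12\,\mathrm{sign}\,z-\tfrac12\,\mathbb E\,\mathrm{sign}(z\cos\alpha+G\sin\alpha),$$
$$T_j=\sum_i\Big(\mathcal Y_i\psi(\mathcal X_i\cdot x_j)-\mathbb E[\mathcal Y\psi(\mathcal X\cdot x_j)]\Big).$$
Since $|\psi(z)|=\mathbb P(G>|z|\cot\alpha)$ for $z\ne0$, we have $\sigma^2:=r\,\mathbb E\psi(G)^2\asymp r\alpha$. Put $\tau=\sigma\sqrt{2Bd}$. For large $C_0$, both $dL^2/\tau$ and $\tau/\sigma^2$ are smaller than any given constant.

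**Step 1: some $T_j$ is large.** The joint density of $\mathcal X\cdot x_j$ and $\mathcal X\cdot x_{j'}$ is at most $C/|x_j-x_{j'}|$. Therefore
$$\mathrm{Var}\,T_j=(1-O(\alpha))\sigma^2,\qquad|\mathrm{Cov}(T_j,T_{j'})|\le Ce^{-B}\sigma^2\quad(j\ne j').$$
By the Sudakov–Fernique comparison with independent normals, a centered Gaussian vector with this covariance has expected maximum at least $(1-\iota)\tau$.

We transfer this bound by Lindeberg replacement, as in [Cha05]. Let $b=Bd/(\iota\tau)\le1$. The function $b^{-1}\log\sum_je^{bT_j}$ is within $2\iota\tau$ of $\max_jT_j$. Replace the $r$ vector summands of $(T_j)_j$, one at a time, by Gaussian vectors with the same covariance.

Let $v$ be one summand, original or Gaussian. Let $\langle\cdot\rangle$ be the Gibbs average over $j$ with that summand removed, which is independent of $v$. At the point $\beta v$, $0\le\beta\le1$, the third derivative in direction $v$ is at most
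$$Cb^2\,\frac{\langle|v_j|^3e^{\beta bv_j}\rangle}{\langle e^{\beta bv_j}\rangle}\le Cb^2\big\langle|v_j|^3e^{\beta b(v_j-\langle v_j\rangle)}\big\rangle,$$
by Jensen's inequality. For both types of summand this has expectation at most $Cb^2\alpha$. The total replacement error is at most $Cb^2r\alpha\le CBd/\iota^2\le\iota\tau$.

Thus $\mathbb E\max_jT_j\ge(1-4\iota)\tau$, and the same comparison gives $\mathbb E\max_jT_j\le2\tau$. By (A5), some index $j_*$ has
$$T_{j_*}\ge(1-5\iota)\tau.$$

**Step 2: this point is surrounded by a wall.** For each $j$, take an $\iota\alpha$-net of the points at angle $\alpha$ from $x_j$, of size at most $(3/\iota)^d$. For $x$ in this net, put $D_{j,x}=X(x)-X(x_j)-T_j$.

The loss increment of one example is $\mathcal Y\cdot\frac12(\mathrm{sign}\,\mathcal X\cdot x_j-\mathrm{sign}\,\mathcal X\cdot x)$. The conditional expectation of its second factor, given $\mathcal X\cdot x_j$, is $\psi(\mathcal X\cdot x_j)$. Since $\mathcal Y^2=1$, the uncentered summands of $T_j$ and $D_{j,x}$ are orthogonal. Hence
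$$\mathrm{Var}(T_j-\sqrt\iota\,D_{j,x})\le(1+C\iota)\sigma^2.$$
There are at most $e^{(1+C\iota)Bd}$ pairs $(j,x)$. By Bernstein's inequality, all of them satisfy $T_j-\sqrt\iota\,D_{j,x}\le(1+C\iota)\tau$. For $j=j_*$ this forces $D_{j_*,x}\ge-C\sqrt\iota\,\tau$. So at every net point,
$$X(x)-X(x_{j_*})\ge(1-C\sqrt\iota)\tau.\tag{15}$$

**Step 3: continuity.** Let $\rho=2\iota\alpha$. We claim that all $x,x'$ within $2\epsilon_*$ of $\theta^\star$ with $|x-x'|\le\rho$ satisfy
$$|X(x)-X(x')|\le C\sqrt{r\rho\,dB}+CdL^2\le C\sqrt\iota\,\tau.\tag{16}$$
Chain over nets of mesh $2^{-l}\rho$, stopping at mesh $R^{-2}$. There are $O(L)$ levels. The $l$-th net has log-cardinality at most $Cd(B+l)$, and increments at that level have variance at most $Cr2^{-l}\rho$. Summing Bernstein's bounds over the levels gives the middle expression in (16).

A point and its nearest finest-net point $x''$ classify an example differently only if $|\mathcal X_i\cdot x''|\le w$. By Chernoff's bound, at most $CdL$ examples satisfy $|\mathcal X_i\cdot x''|\le3w$, uniformly over that net. This proves (16). It also shows that $|U-U_{01}|\le C\lambda dL$ on this cap.

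Finally, $|\nabla F_{01}|\le C\mathfrak q\epsilon_*$ on the cap. Over a distance $2\alpha$, the function $rF_{01}$ therefore changes by at most
$$Cr\mathfrak q\epsilon_*\alpha=C\sqrt{r\alpha d}\,\sqrt{\alpha/\epsilon_*}\le\iota\tau.$$

**Step 4: the bottleneck.** Let $S$ be the cap of angular radius $\alpha$ around $x_{j_*}$, and take $\iota$ small enough. By (15), (16) and the last two bounds, the potential at every point within $\iota\alpha$ of $\partial S$ exceeds the potential at every point within $\iota\alpha$ of $x_{j_*}$ by at least $\lambda\tau/2$. This holds for both $U$ and $U_{01}$. Comparing volumes,
$$\nu(\mathrm{dist}(x,\partial S)\le\iota\alpha)\le(C/\iota)^d\,e^{-\lambda\tau/2}\,\nu(S).$$
Since $\tau\asymp\sqrt{r\epsilon_*d}=d/\lambda_*$, this is the claimed bound when $\lambda\ge C_0\lambda_*$.

The same construction near $-\theta^\star$ gives a second, disjoint cap. One of the two has measure at most $1/2$, and the conductance bound follows for that cap.

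For the Poincaré constant, test a function that equals $1$ on $S$ and decreases linearly to $0$ over a distance $\iota\alpha$. This gives $C_P(\nu)\ge c\epsilon_*^2e^{cd\lambda/\lambda_*}\ge e^d$. ∎

## Appendix A: Standard inequalities

**(A1) Exponential concentration** [BGL14]. If $f$ is $1$-Lipschitz, then
$$\mu(|f-\mu[f]|\ge z)\le C\exp\big(-cz/\sqrt{C_P(\mu)}\big).$$

**(A2) Convex caps** [KM17]. If $\nabla^2V\succeq m>0$ on a cap smaller than a hemisphere, then the probability measure proportional to $e^{-V}$ on that cap has Poincaré constant at most $1/m$.

**(A3) Gaussian moment bounds** [Pis86, AW15]. For a smooth function $W$ of a standard Gaussian vector $Z$, with bounded first and second derivatives, and $p\ge2$,
$$\|W-\mathbb EW\|_p\le C\sqrt p\,\big\||\nabla W|\big\|_p,$$
$$\|W-\Pi W\|_p\le C\sqrt p\,\big\|\,\|\nabla^2W\|_F\big\|_p+Cp\,\big\|\,\|\nabla^2W\|_{\rm op}\big\|_p.$$
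The second follows by applying the Maurey–Pisier inequality $\|W-\mathbb EW\|_p\le\frac\pi2\|Z'\cdot\nabla W(Z)\|_p$ twice, where $Z'$ is an independent copy of $Z$, and then the Hanson–Wright moment bound.

**(A4) Bernstein's inequality for martingales.** Let $\Delta_1,\dots,\Delta_r$ be adapted to $(\mathcal F_i)$, with $\mathbb E[|\Delta_i|^p\mid\mathcal F_{i-1}]\le s(bp)^p$ for all integers $p\ge2$. Then with probability at least $1-2e^{-D}$,
$$\max_{k\le r}\Big|\sum_{i\le k}\big(\Delta_i-\mathbb E[\Delta_i\mid\mathcal F_{i-1}]\big)\Big|\le Cb\big(\sqrt{rsD}+D\big).$$

**(A5) Lower tail of a maximum** [KR05]. Let $M=\max_j\sum_iv_{ij}$, where the vectors $(v_{ij})_j$ are independent and centered, with entries in $[-1,1]$. Put $v=\max_j\sum_i\mathrm{Var}\,v_{ij}+2\,\mathbb EM$. Then
$$\mathbb P(M\le\mathbb EM-z)\le\exp\big(-z^2/(2v+3z)\big).$$
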